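\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Saddle Attraction of Normalized Momentum Methods\\ in Smooth Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized momentum methods average past gradients and then take a unit steepest descent step in a chosen norm. Let the dimension be at least five and let the heavy-ball parameter $\beta$ lie in $[\frac23,1)$. For every non-Euclidean norm whose dual is $C^\infty$ away from the origin, we construct a coercive polynomial with a nondegenerate saddle point that attracts the iterates. The construction also covers the non-Euclidean $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$. For slowly decreasing stepsizes with a prescribed first value, the attraction holds on open sets of initial points and objectives, and it survives all sufficiently small perturbations of the steps. Conversely, suppose that the norm is Euclidean, or that $\beta=0$ and the norm is arbitrary. With small uniform noise and slowly vanishing nonsummable stepsizes, bounded iterates then converge almost surely to a local minimizer, for almost every linear tilt of any $C^2$ objective. In the stated range of parameters, generic convergence to local minimizers therefore characterizes the Euclidean norms among all norms with smooth dual.
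\end{abstract}

\section{Introduction}

A basic principle of nonconvex optimization is that first-order methods do not stop at nondegenerate saddle points. \citet{Pem90} proved this for stochastic approximation, \citet{Lee19} for randomly initialized gradient descent, and \citet{OW19} for the heavy-ball method. After almost every linear tilt, a smooth objective has only nondegenerate critical points, so the principle yields generic convergence to local minimizers. \citet{BHS24} and \citet{DDJ26} extended this guarantee to stochastic subgradient methods on definable functions that are weakly convex or subdifferentially regular.

\citet{Li26} and \citet{LH26} recently showed that the guarantee fails without regularity. In their examples the gradient is constant along rays. The iterates divided by the stepsize then obey a nearly autonomous recursion, and a stable cycle of this recursion pulls them into a nonminimizing point. Both examples depend on an irregular kink of the objective.

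An update can also be constant along rays because the algorithm normalizes it. Normalized momentum \citep{CM20} does so in the Euclidean norm. Its versions in other norms include sign descent with momentum and Muon \citep{Jor24}, and the norm is now treated as a design choice \citep{BN24,Pet25}. The usual stationarity guarantees hold for every norm \citep{Pet25,Kov25}. They do not distinguish minimizers from saddles. For which norms does the method generically find local minimizers of smooth functions?

We answer this question for all norms with smooth dual, in dimension $d\ge5$ and with heavy-ball parameter $\beta\in[\frac23,1)$. This range contains the customary values $0.9$, $0.95$ and $0.99$. The guarantee holds if and only if the norm comes from an inner product. For every other such norm, however close to a Euclidean one, some polynomial has a nondegenerate saddle that attracts an open set of initial points. A small tilt does not remove the attraction, and neither does small noise added to the steps. We also prove that the guarantee holds in every norm when $\beta=0$. Thus momentum and non-Euclidean geometry are each harmless alone, and the failure comes from combining them.

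The obstruction is a classical invariant. The unit sphere of the dual norm carries the Fubini--Pick cubic form, which vanishes identically only on quadrics. We start from a six-cycle that oscillates along a line through a point where this form is nonzero. We then tune the Hessian of the objective so that several transverse modes are almost resonant. The cubic form couples these modes, and the coupling reverses the mean response of the method to a constant gradient in one direction. On average the method moves uphill in that direction, so negative curvature there becomes stabilizing. The effect has no counterpart for the steepest descent flow; see Remark~\ref{rem:flow}.

\paragraph{Related work.}
The passage from a stable rescaled cycle to convergence is the idea of \citet[Proposition~3.1]{Li26}, and it also appears in \citet{LH26}. Here the homogeneous map is prescribed by the norm, and only a symmetric matrix is available to create the cycle.

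\citet{Lev16} and \citet{MSK19} prove saddle evasion for Euclidean normalized gradient descent, with noise and in continuous time, respectively. \citet{LGX26} study escape from saddles for Muon, and \citet{JZB26} for reparameterized steepest flows. Muon can fail on nonsmooth convex functions \citep{Par26,LLZ26}, and it oscillates on convex quadratics with a constant stepsize \citep{GMB26}. Cycles also explain the failure of the heavy-ball method to accelerate \citep{GTD23}. Our objectives are polynomials, our stepsizes vanish, and the iterates converge.

Our construction uses bifurcation from a simple eigenvalue \citep{CR71} and finite-dimensional perturbation theory \citep[Chapter~II]{Kat76}. Mean motion against a constant force is known in physics as absolute negative mobility \citep{ERH02}.

\section{Preliminaries and Main Results}

\subsection{Preliminaries}

We write $|\cdot|$ for the standard Euclidean norm. Let $\|\cdot\|$ be a norm on $\R^d$, and let $N$ be its dual norm, so that
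\[
 \partial N(m)=\operatorname*{argmax}_{\|s\|\le1}\ip ms .
\]
We call $\|\cdot\|$ Euclidean if it is induced by some inner product. For $\beta\in[0,1)$, stepsizes $\alpha_k>0$ and perturbations $\nu_k$, the method is
\begin{equation}\label{eq:method}
 m_k=\beta m_{k-1}+(1-\beta)\nabla f(x_k),\qquad
 x_{k+1}=x_k-\alpha_ks_k+\alpha_k\nu_k,\qquad s_k\in\partial N(m_k).
\end{equation}
Here $m_{-1}=0$, and $s_k$ is given by a Borel selection of $\partial N$. The stepsizes are \emph{admissible} if they are nonincreasing, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and $\alpha_k/\alpha_{k+1}\to1$. The guarantee in question is the following property of the pair $(\|\cdot\|,\beta)$.

\begin{itemize}
\item[(G)] For every $f\in C^2(\R^d)$, the following holds for almost every $v\in\R^d$. Run \eqref{eq:method} on $f_v:=f-\ip v\cdot$ from any initial point, with admissible stepsizes and with $\nu_k$ i.i.d.\ uniform on $\{\|\nu\|\le r\}$, where $0<r<1$. Then almost surely the iterates are either unbounded or converge to a local minimizer of $f_v$.
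\end{itemize}

Our counterexamples need only a local condition on the norm.

\begin{itemize}
\item[(P)] There is a point $c_*\ne0$ near which $N$ is $C^\infty$, such that $\nabla^2N(c_*)$ has rank $d-1$ and $\nabla^3N(c_*)[u_1,u_2,u_3]\ne0$ for some vectors $u_1,u_2,u_3\in\nabla N(c_*)^\perp$ that are pairwise orthogonal with respect to $\nabla^2N(c_*)$.
\end{itemize}

To interpret (P), write a hypersurface as a graph over its tangent plane at a point where the second derivative of the graph function is definite. Up to a nonzero factor, the \emph{Fubini--Pick form} at that point is the trace-free part of the third derivative, with traces taken with respect to the second derivative. We use the theorem of Maschke, Pick and Berwald \citep[Chapter~II, Theorem~4.5]{NS94}: a connected $C^\infty$ hypersurface of dimension at least two, with definite second fundamental form and vanishing Fubini--Pick form, is contained in a quadric.

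\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $d\ge5$ and $\beta\in[\frac23,1)$, and suppose that \textup{(P)} holds. For every $\alpha_0>0$ there exist a coercive polynomial $f$, a closed ball $Q$, a nonempty open set $U\subset\R^d$, and constants $\delta,L>0$ such that every $C^2$ function $\tilde f$ with $\|\tilde f-f\|_{C^2(Q)}\le\delta$ has the following properties.
\begin{enumerate}
\item[(i)] It has a critical point $x_*$ whose Hessian is nonsingular and has exactly one negative eigenvalue.
\item[(ii)] If $x_0\in U$, $1\le\alpha_k/\alpha_{k+1}\le1+\delta$ and $\|\nu_k\|\le\delta$ for all $k$, then the iterates of \eqref{eq:method} on $\tilde f$ satisfy
\[
 |x_k-x_*|\le L\alpha_k\qquad(k\ge0).
\]
\end{enumerate}
\end{theorem}

The theorem allows $\nu_k=0$. It applies to $\alpha_k=\alpha_0(1+k/K)^{-\gamma}$ for every $\gamma\in(0,1]$ and every $K\ge1/\delta$, and the iterates then converge to the saddle $x_*$. The next result shows that momentum and a non-Euclidean norm are both needed.

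\begin{theorem}\label{thm:positive}
In every dimension, \textup{(G)} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\beta=0$ and the norm is arbitrary;
\item[(ii)] $\beta\in[0,1)$ and the norm is Euclidean.
\end{enumerate}
\end{theorem}

Case (i) includes sign descent and spectral descent. Together, the two theorems give the characterization.

\begin{corollary}\label{cor:dichotomy}
Let $d\ge5$ and $\beta\in[\frac23,1)$.
\begin{enumerate}
\item[(i)] If $N$ is $C^\infty$ away from zero, then \textup{(G)} holds if and only if the norm is Euclidean.
\item[(ii)] Let $1<p<\infty$. For the $\ell_p$ norm, and for the Schatten-$p$ norm on $\R^{n\times m}$ with $n,m\ge2$ and $d=nm$, \textup{(G)} holds if and only if $p=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies to all small tilts of $f$, so (P) excludes (G). By Theorem~\ref{thm:positive}, it suffices to verify (P) in the non-Euclidean cases.

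(i) Suppose that (P) fails. Let $\Sigma=\{N=1\}$, and let $\Sigma_+$ be the open subset where its Gauss curvature is nonzero. This subset contains any point of $\Sigma$ farthest from zero. At $c\in\Sigma_+$, write $\Sigma$ as a graph over its tangent plane in the direction $-c$. The graph function is $N(c+y)-1+O(|y|^4)$, so its third derivative vanishes on orthogonal triples.

The symmetric trilinear forms with this property make up a subspace invariant under the orthogonal group. The space of all symmetric trilinear forms has two nonisomorphic irreducible summands, the trace-free forms and the pure traces. Our subspace omits the trace-free form associated with $y_1y_2y_3$, so it consists of pure traces. Hence the Fubini--Pick form vanishes on $\Sigma_+$.

Each component of $\Sigma_+$ therefore lies in a quadric. This quadric is nondegenerate, because it has points of nonzero curvature, and so its curvature vanishes nowhere. By continuity the component is closed in $\Sigma$, and thus equals $\Sigma$. It follows that $\Sigma$ is an ellipsoid, which is centered at zero by symmetry.

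(ii) Let $q\ne2$ be the dual exponent and put $\Phi=N^q$. On $\nabla N(c_*)^\perp$, the second and third derivatives of $\Phi$ are positive multiples of those of $N$.

For $\ell_q$, take $c_*=(1,\dots,1)$. The Hessian of $\Phi$ is a positive multiple of the identity, and its cubic term is a nonzero multiple of $\sum_iy_i^3$. The vectors $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$, padded with zeros, verify (P).

For the Schatten norm, assume $n\le m$ and take $c_*=[I\ 0]$. Write a perturbation as $[S+\Omega\ \ Y]$, with $S$ symmetric and $\Omega$ skew. The quadratic term of $\Phi$ is $\frac q2((q-1)|S|^2+|\Omega|^2+|Y|^2)$, which is positive definite. For $\Omega=0$,
\[
 \Phi=\operatorname{tr}(I+S)^q+\tfrac q2\operatorname{tr}\bigl(Y^{\mathsf T}(I+S)^{q-2}Y\bigr)+O(|Y|^4).
\]
If $n\ge3$, use the matrices $E_{12}+E_{21}$, $E_{23}+E_{32}$ and $E_{13}+E_{31}$. If $n=2$, then $m\ge3$, and we use $E_{11}-E_{22}$ and $E_{13}\pm E_{23}$.
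\end{proof}

\paragraph{Proof overview of Theorem~\ref{thm:main}.}
For a sequence $y$, put
\[
 (Dy)_k:=(1+\beta)y_k-y_{k+1}-\beta y_{k-1}.
\]
On a quadratic with Hessian $A/(1-\beta)$, with unit stepsizes and no noise, the momentum satisfies
\begin{equation}\label{eq:rec}
 (Dc)_k=A\nabla N(c_k).
\end{equation}
\begin{enumerate}
\item[(i)] \emph{Reduction to a cycle.} It suffices to find a linearly stable cycle of \eqref{eq:rec} for an indefinite matrix $A$; see Section~\ref{sec:criterion}.
\item[(ii)] \emph{A scalar cycle.} Along the line through $c_*$ there is an explicit six-cycle. Its transverse linearization does not depend on the norm. Section~\ref{sec:scalar} finds the resonances of this linearization and the signs of their couplings.
\item[(iii)] \emph{Coupling the resonances.} Section~\ref{sec:cycle} bends the cycle slightly off the line. Section~\ref{sec:multipliers} then tunes two eigenvalues of $A$ so that a third can be made negative without losing stability.
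\end{enumerate}

\paragraph{Proof overview of Theorem~\ref{thm:positive}.}
A descent estimate shows that convergence to a nondegenerate critical point forces the rescaled iterates to be bounded. At a saddle, long runs of favorable noise contradict this bound. Without momentum we use a modified energy, and in the Euclidean case we follow a single eigencoordinate; see Section~\ref{sec:positive}.

\section{From Stable Cycles to Attracting Saddles}\label{sec:criterion}

We call a sequence \emph{periodic} if $y_{k+3}=y_k$ and \emph{antiperiodic} if $y_{k+3}=-y_k$. Since $N$ is even, the linearization of \eqref{eq:rec} along an antiperiodic solution has periodic coefficients. Its \emph{multipliers} are the eigenvalues of the three-step map, which sends the values at times $(-1,0)$ to those at times $(2,3)$.

The following criterion adapts \citet[Proposition~3.1]{Li26}. The additional point is that the momentum must start at zero.

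\begin{proposition}\label{prop:criterion}
Let $d\ge4$ and $\beta\in(0,1)$. Let $A$ be symmetric and nonsingular, with exactly one negative eigenvalue. Suppose that \eqref{eq:rec} has an antiperiodic solution near which $N$ is $C^2$, and that all its multipliers lie in the open unit disk. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
Rescaling $x$, we may assume that $\alpha_0=1$. Define
\[
 \mathcal T(z,c):=(z',\ \beta c+Az'),\qquad z':=z-\nabla N(c).
\]
The substitution $Az_k=c_k-\beta c_{k-1}$ conjugates \eqref{eq:rec} to $\mathcal T$. Thus $\mathcal T$ has a six-cycle, and $\mathcal T^6$ is a contraction near a cycle point in a suitable norm. The $z$-components of the cycle span at most three dimensions, so some linear functional $\ell\ne0$ vanishes on them.

Start an orbit close to the cycle with $\ell(z)\ne0$. Along this orbit $\ell(z)\to0$. Restart it at the last time at which $|\ell(z)|$ is maximal, and rescale $\ell$. We obtain an orbit $\bar w_k=(\bar z_k,\bar c_k)$ converging to the cycle and a number $\omega>0$ such that
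\[
 \ell(\bar z_0)=1,\qquad |\ell(\bar z_k)|\le1-3\omega\quad(k\ge1).
\]

This orbit is stable under errors. Precisely, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all $n$,
\begin{equation}\label{eq:track}
 |w_0-\bar w_0|\le\varepsilon',\quad |w_{k+1}-\mathcal T(w_k)|\le\varepsilon'\ \ (k<n)
 \quad\Longrightarrow\quad |w_n-\bar w_n|\le\varepsilon.
\end{equation}
Indeed, fix a small ball around the cycle point in the contracting norm. If $\varepsilon'$ is small, six perturbed steps map this ball into itself, and the intermediate states stay near the cycle. The reference orbit enters the interior of the ball at a finite time, and continuity covers the earlier times.

Choose $F\in C^\infty(\R^d)$ such that
\[
 (1-\beta)F(z)=\tfrac12\ip z{Az}\quad\text{if }|\ell(z)|\le1-\omega,
 \qquad (1-\beta)\nabla F(\bar z_0)=\bar c_0.
\]
Let $Q$ be the ball of radius $2+\sup_k|\bar z_k|$ around zero, and let $U$ be the open ball of radius $\delta$ around $\bar z_0$. If $\|\tilde f-F\|_{C^2(Q)}\le2\delta$ and $\delta$ is small, then $\tilde f$ has a critical point $x_*=O(\delta)$ satisfying (i).

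Put $z_k=(x_k-x_*)/\alpha_k$, $c_k=m_k/\alpha_k$ and $\rho_k=\alpha_k/\alpha_{k+1}$. Since $m_{-1}=0$, the state $w_k=(z_k,c_k)$ satisfies $w_0=\bar w_0+O(\delta)$. Moreover,
\[
 z_{k+1}=\rho_k(z_k-s_k+\nu_k),\qquad
 c_{k+1}=\rho_k\beta c_k+(1-\beta)\nabla\tilde f(x_{k+1})/\alpha_{k+1}.
\]
Suppose that $|w_k-\bar w_k|\le\varepsilon$, with $\varepsilon$ small. Then $s_k=\nabla N(c_k)$ and $z_{k+1}=\bar z_{k+1}+O(\varepsilon+\delta)$. As $\alpha_{k+1}\le1$, the segment $[x_*,x_{k+1}]$ lies in $Q\cap\{|\ell|\le1-\omega\}$. Integrating the Hessian along it shows that the last term above is $Az_{k+1}+O(\delta)$. Hence $w_{k+1}=\mathcal T(w_k)+O(\delta)$, uniformly in $k$. For small $\delta$, induction and \eqref{eq:track} give $|w_k-\bar w_k|\le\varepsilon$ for all $k$. This proves (ii).

It remains to find a coercive polynomial $f$ within $\delta$ of $F$ in $C^2(Q)$. Approximate $F$ by a polynomial and add $(|x|/R)^{2j}$, where $R$ exceeds the radius of $Q$ and $j$ is large.
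\end{proof}

The nonquadratic part of $F$ only loads the momentum at the first step. All later iterates lie in the region where $F$ is an indefinite quadratic.

\section{A Stable Cycle at a Saddle}\label{sec:construction}

Throughout this section $\beta\in[\frac23,1)$ and $B:=1+\beta+\beta^2$. We identify a periodic or antiperiodic scalar sequence with its values at $k=0,1,2$, and inner products of such sequences are sums over these three indices. Products and quotients of sequences are taken termwise. On either class of sequences, the adjoint of $D$ is
\[
 (D^{\mathsf T}y)_k=(1+\beta)y_k-y_{k-1}-\beta y_{k+1}.
\]

\subsection{The scalar cycle and its resonances}\label{sec:scalar}

Let $\sigma$ be the antiperiodic sequence $(1,1,1)$, and let $a$ be the periodic sequence
\[
 a_0=3+\beta-\beta^2,\qquad a_1=1+3\beta+\beta^2,\qquad a_2=-1+\beta+3\beta^2.
\]
In our range, $1\le a_2<3<a_0\le\frac{13}4$ and $a_0<a_1$. Direct substitution shows that $\bar h:=\sigma a$ satisfies
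\begin{equation}\label{eq:base}
 D\bar h=\lambda_0\sigma=\lambda_0\operatorname{sign}\bar h,\qquad\lambda_0:=2(1+\beta^3).
\end{equation}
Transverse perturbations of this cycle will obey the scalar equation
\begin{equation}\label{eq:hill}
 Dy=\lambda y/a+\zeta,
\end{equation}
where $\zeta$ is a forcing term. Put $b_k:=1+\beta-\lambda/a_k$. For $\zeta=0$, the three-step map has determinant $\beta^3$ and trace $b_0b_1b_2-\beta(b_0+b_1+b_2)$.

Suppose that $\mu\in\{1,-1\}$ is a multiplier. It is simple, because the other one is $\mu\beta^3$. Let $\varphi$ and $\psi$ be nonzero solutions of $D\varphi=\lambda\varphi/a$ and $D^{\mathsf T}\psi=\lambda\psi/a$ that are periodic if $\mu=1$ and antiperiodic if $\mu=-1$. Along a solution of \eqref{eq:hill}, the quantity $W_k(y):=\psi_{k-1}y_k-\beta\psi_ky_{k-1}$ satisfies $W_{k+1}=W_k-\psi_k\zeta_k$. Hence $W_0$ is a left eigenvector of the three-step map, and $W_0(\varphi)\ne0$ by simplicity. Three steps transform the \emph{amplitude} $X:=W_0(y)/W_0(\varphi)$ by
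\begin{equation}\label{eq:amplitude}
 X\longmapsto\mu\bigl(X+\kappa\ip\psi\zeta\bigr),\qquad\kappa:=-1/W_0(\varphi).
\end{equation}
For $\lambda=0$ we take $\varphi=\psi\equiv1$, and then $\kappa=-1/(1-\beta)$.

We first find an antiperiodic resonance. Define the quadratic form
\[
 \Delta(v):=2B|v|^2-(1+\beta^2)(v_0+v_1+v_2)^2,\qquad v\in\R^3.
\]

\begin{lemma}\label{lem:anti}
There is $\lambda_*\in(0,\beta a_0)$ for which $-1$ is a multiplier. The solutions $\varphi,\psi$ can be chosen so that the periodic sequence $t:=\varphi/\bar h$ satisfies
\[
 t_0>t_1>t_2,\qquad\ip\psi t>0,\qquad\ip\psi{t^2}<0.
\]
Moreover, $\Delta$ is positive definite on the plane spanned by $a$ and $at$.
\end{lemma}

\begin{proof}
Consider the convex quadratic polynomial
\[
 P(\lambda):=(b_0-1)(b_1+\beta)-(1-\beta^2)
 =\Bigl(\beta-\frac\lambda{a_0}\Bigr)\Bigl(1+2\beta-\frac\lambda{a_1}\Bigr)-(1-\beta^2).
\]
We have $P(0)=a_2>0$, and $P$ is negative at $\beta a_0$ and at $(1+2\beta)a_1$. Also $P(\beta^2a_1)<2\beta(1-\beta)-(1-\beta^2)<0$. Its roots therefore satisfy
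\[
 0<\lambda_*<\min\{\beta a_0,\beta^2a_1\},\qquad\lambda^*>(1+2\beta)a_1.
\]
At either root, define antiperiodic sequences by
\[
 \varphi=(\beta b_1-1,\ \beta^2-b_0,\ \beta-b_0b_1),\qquad
 \psi=(b_1-\beta^2,\ 1-\beta b_0,\ \beta-b_0b_1).
\]
They satisfy their respective equations at $k=0,1$, and $\psi_0+\psi_1+\psi_2=-P(\lambda)=0$. By \eqref{eq:base},
\[
 \ip{\bar h}{D^{\mathsf T}\psi-\lambda\psi/a}=(\lambda_0-\lambda)(\psi_0+\psi_1+\psi_2)=0.
\]
Thus $\psi$ also satisfies its equation at $k=2$.

Take $\lambda=\lambda_*$. Then $b_0>1$ and $b_1>1+\beta(1-\beta)$. The equation $P=0$ gives $b_0<2-\beta$, so $\beta b_0<1$. Hence $\psi_0,\psi_1>0>\psi_2$. Since $\ip\psi{D\varphi-\lambda_*\varphi/a}=0$, the sequence $\varphi$ satisfies its equation at $k=2$ as well. Next, $\varphi_1,\varphi_2<0$, and
\begin{align*}
 |\varphi_2|-|\varphi_1|&=b_0(b_1-1)-\beta(1-\beta)>0,\\
 |\varphi_2|-\varphi_0&=(b_0-\beta)b_1+1-\beta>0,\\
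 |\varphi_2|+\varphi_0&=(b_0+\beta)b_1-1-\beta>0.
\end{align*}
As $a_2$ is the smallest entry of $a$, we get $-t_2>\max\{|t_0|,|t_1|\}$. The signs of $\ip\psi t$ and $\ip\psi{t^2}$ now follow from
\[
 \ip\psi{t^j}=\psi_0(t_0^j-t_2^j)+\psi_1(t_1^j-t_2^j),\qquad j=1,2.
\]
If $t_0\ge0$, then $t_0>t_1$. Otherwise $|t_0|<(1-\beta)/a_0\le(1-\beta^2)/a_1<|t_1|$, with the same conclusion.

Finally, let $\psi^*$ be the adjoint solution at $\lambda^*$. At this root $b_0<1$, $b_1<0$ and $b_2<0$. Thus $\psi_0^*<0<\psi_1^*$, and the equation $b_2\psi_2^*=\psi_1^*-\beta\psi_0^*$ gives $\psi_2^*<0$. Put $u:=-\lambda^*\psi^*/a=-D^{\mathsf T}\psi^*$. This vector is orthogonal to $a$ because $\psi^*$ has zero sum. It is orthogonal to $at=(\varphi_0,\varphi_1,\varphi_2)$ because $\lambda^*\ne\lambda_*$. Eliminating $\psi_1^*$ gives
\[
 u=|\psi_0^*|\,(1+2\beta,\,-2-\beta,\,1+\beta)+|\psi_2^*|\,(1+\beta,\,-1-2\beta,\,2+\beta).
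\]
The two displayed vectors have sums $2\beta$ and $2$, and their squared lengths are at most $22$. Therefore $(\sum_ku_k)^2/|u|^2\ge4\beta^2/22\ge\frac8{99}$. Every $v\perp u$ then satisfies $(\sum_kv_k)^2\le(3-\frac8{99})|v|^2$, and so
\[
 \Delta(v)\ge\bigl(\tfrac8{99}(1+\beta^2)-(1-\beta)^2\bigr)|v|^2
 \ge\bigl(\tfrac{104}{891}-\tfrac19\bigr)|v|^2=\tfrac5{891}|v|^2.\qedhere
\]
\end{proof}

From now on $\varphi,\psi,t$ are as in Lemma~\ref{lem:anti}, and $\kappa_*$ is the corresponding constant in \eqref{eq:amplitude}. We turn to the periodic resonances.

\begin{lemma}\label{lem:per}
For small $\lambda>0$, both multipliers of \eqref{eq:hill} lie in the open unit disk. There are $0<\lambda_-<\lambda_+$ for which $1$ is a multiplier. The corresponding solutions can be normalized by $\ip{\psi^\pm}{p^\pm}=1$, where $p^\pm:=\varphi^\pm/a$, and the following statements then hold.
\begin{enumerate}
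\item[(i)] The constants in \eqref{eq:amplitude} satisfy $\kappa_->0>\kappa_+$.
\item[(ii)] $\ip{\psi^-}{tp^+}\ip{\psi^+}{tp^-}>0$.
\item[(iii)] $\ip{\psi^-}{t/a}\ip t{p^-}>0$.
\item[(iv)] The unique periodic solution of $D\xi=\lambda_*(\xi-t)/a$ satisfies $\ip t{(t-\xi)/a}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be the plane of periodic sequences with zero sum, and let $\Pi$ be the orthogonal projection onto it. On periodic sequences, $D$ annihilates the constants and has range $Z$. On $Z$ it is a multiple of a rotation, with eigenvalues $\frac32(1+\beta)\pm\mathrm i\frac{\sqrt3}2(1-\beta)$. Hence
\begin{equation}\label{eq:Dinv}
 \ip p{D^{-1}p}=\frac{1+\beta}{2B}|p|^2\qquad(p\in Z).
\end{equation}
For periodic $v$, define $M_v\colon Z\to Z$ by $M_vp=D(vp)$. The trace and principal minors of $D\operatorname{diag}(v)$ give its characteristic polynomial,
\[
 \lambda^2-(1+\beta)(v_0+v_1+v_2)\lambda+B(v_0v_1+v_1v_2+v_2v_0),
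\]
whose discriminant is $\Delta(v)$. For $v=a$, this polynomial is
\[
 \chi(\lambda)=\lambda^2-(3+8\beta+8\beta^2+3\beta^3)\lambda+B(-1+10\beta+21\beta^2+10\beta^3-\beta^4).
\]
We have $\chi(0)>0$ and $\chi(4\beta B)=B\bigl(-1-2\beta(1-\beta)+3\beta^2(1-\beta)^2\bigr)<0$. So its roots satisfy
\begin{equation}\label{eq:roots}
 0<\lambda_-<4\beta B<\lambda_+.
\end{equation}
The vectors $p^\pm$ and $\psi^\pm$ are right and left eigenvectors of $D\operatorname{diag}(a)$ for these simple eigenvalues. The normalization is therefore possible, and $\ip{\psi^\pm}{p^\mp}=0$.

(i) The formulas for the trace and determinant of the three-step map show that its multipliers satisfy
\[
 (1-\mu)(1-\beta^3/\mu)=\frac{\lambda\chi(\lambda)}{a_0a_1a_2}.
\]
Thus the multiplier through $1$ has negative derivative in $\lambda$ at $0$ and at $\lambda_+$, and positive derivative at $\lambda_-$. By \eqref{eq:amplitude}, its derivative at $\lambda_\pm$ is $\kappa_\pm$. This proves (i) and the first assertion of the lemma.

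(ii) In the basis $p^-,p^+$, the matrix of $M_a$ is diagonal with distinct entries. The off-diagonal entries of $M_{at}$ are $\lambda_-\ip{\psi^-}{tp^+}$ and $\lambda_+\ip{\psi^+}{tp^-}$. Choose $s\in\R$ so that $M_{at+sa}$ has equal diagonal entries. Four times the product of its off-diagonal entries is then $\Delta(at+sa)$, which is positive by Lemma~\ref{lem:anti}.

(iii) Define $\mathcal L_\lambda:=D^{-1}(M_a-\lambda)$ on $Z$, so that $\mathcal L_\lambda p=\Pi(ap)-\lambda D^{-1}p$ and $\det\mathcal L_\lambda=\chi(\lambda)/(3B)$. Let $w\in Z$ be obtained by rotating $\Pi t$ through a right angle. The eigenvector expansion and the formula for a $2\times2$ inverse give
\begin{equation}\label{eq:residue}
 \sum_\pm\frac{\ip{\psi^\pm}{t/a}\ip t{p^\pm}}{1-\lambda/\lambda_\pm}
 =\ip t{\mathcal L_\lambda^{-1}\Pi t}
 =\frac{3B\,\ip w{\mathcal L_\lambda w}}{\chi(\lambda)}.
\end{equation}
The vector $w$ is a nonzero multiple of $(t_1-t_2,\,t_2-t_0,\,t_0-t_1)$. Since $t_0>t_1>t_2$, we have $w_1^2\ge\frac12|w|^2$. Together with \eqref{eq:Dinv} and \eqref{eq:roots}, this yields
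\[
 \ip w{aw}\ge\tfrac12(a_1+a_2)|w|^2=2\beta(1+\beta)|w|^2>\lambda_-\ip w{D^{-1}w}.
\]
Hence \eqref{eq:residue} tends to $+\infty$ as $\lambda\uparrow\lambda_-$, which proves (iii).

(iv) The solution exists and is unique because $1$ is not a multiplier at $\lambda_*$. Put $p=(t-\xi)/a$. Then $D\xi=-\lambda_*p$, so $p\in Z$. Also $p\ne0$, because $t$ is not constant. Since $t=ap+\xi$,
\[
 \ip tp=\ip p{ap}-\lambda_*\frac{1+\beta}{2B}|p|^2.
\]
On $Z$ we have $p_2^2\le\frac23|p|^2$, so $\ip p{ap}\ge\frac53|p|^2$. On the other hand, $\lambda_*<\frac{13}4\beta$ and $\beta(1+\beta)\le\frac23B$ give $\lambda_*(1+\beta)/(2B)<\frac{13}{12}$.
\end{proof}

By (i) and (ii), we may multiply $\varphi^+$ by a nonzero number, and divide $\psi^+$ by it, so that
\begin{equation}\label{eq:skew}
 \gamma_0:=\kappa_-\lambda_-\ip{\psi^-}{tp^+}=-\kappa_+\lambda_+\ip{\psi^+}{tp^-}>0.
\end{equation}
All objects introduced so far depend only on $\beta$.

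\subsection{Construction of the cycle}\label{sec:cycle}

A linear change of the variable $c$ in \eqref{eq:rec} replaces $A$ by a congruent matrix, so it preserves the inertia of $A$. Normalize the point in (P) by $N(c_*)=1$. Use coordinates $c=(h,y)\in\R\times\R^{d-1}$ in which $c_*=(1,0)$, the tangent space $\nabla N(c_*)^\perp$ is $\{h=0\}$, and $\nabla^2N(c_*)$ is the identity on this space. Near the $h$-axis and away from zero,
\[
 N(h,y)=|h|\,n(y/h),\qquad n(\eta)=1+\tfrac12|\eta|^2+\tfrac16C[\eta,\eta,\eta]+O(|\eta|^4).
\]
For an orthonormal basis $e_1,\dots,e_{d-1}$, write $C_{ijl}=C[e_i,e_j,e_l]$.

Let $\varepsilon>0$ be a constant depending only on $\beta$, to be fixed below. We claim that the basis can be chosen so that
\begin{equation}\label{eq:frame}
 \kappa_*C_{111}>0,\qquad C_{123}>0,\qquad |C_{134}|<\varepsilon|C_{124}|,\qquad C_{112}^2+C_{113}^2<\varepsilon^2.
\end{equation}
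By (P), none of the polynomial functions $C_{111},C_{123},C_{124}$ of the basis vanishes identically on a component of the orthogonal group. Each is therefore nonzero on an open dense set. Since $d-1\ge4$, we can start with $e_2,e_3$ orthogonal to both $e_1$ and $C[e_1,e_1,\cdot]$, so that $C_{112}=C_{113}=0$. Perturb the basis to make $C_{124}\ne0$. Then rotate $e_2,e_3$ in their plane to make $C_{134}=0$. This rotation preserves $C_{112}^2+C_{113}^2$ and $C_{124}^2+C_{134}^2$. A second small perturbation makes $C_{111}$ and $C_{123}$ nonzero. Reversing $e_1$ and then $e_3$, if necessary, gives \eqref{eq:frame}.

Give the coordinate $h$ the index $0$, and take $A=\operatorname{diag}(\lambda_0,\dots,\lambda_{d-1})$ with $\lambda_0$ from \eqref{eq:base}. For $j\ge5$, let $\lambda_j$ be a fixed small positive number as in Lemma~\ref{lem:per}. For a small parameter $\theta$, set
\[
 \lambda_2=\lambda_-+\theta\delta_2,\qquad\lambda_3=\lambda_++\theta\delta_3+\theta^2\tau.
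\]
The constants $\delta_2,\delta_3,\tau$ will be chosen before $\theta$. The eigenvalue $\lambda_4$ is a second small parameter, chosen after $\theta$. The remaining eigenvalue $\lambda_1$ is determined together with the cycle.

We seek an antiperiodic solution $c=(h,\theta Y)$, with components $Y^j$. With $\eta=\theta Y/h$, equation \eqref{eq:rec} reads
\begin{equation}\label{eq:cycle}
 Dh=\lambda_0\sigma\bigl(n(\eta)-\eta\cdot\nabla n(\eta)\bigr),\qquad
 DY^j=\lambda_j\sigma\,\theta^{-1}\partial_jn(\eta).
\end{equation}
We add the normalization $\ip\psi{Y^1/a}=\ip\psi t$. The system extends smoothly to $\theta=0$. At $\theta=\lambda_4=0$, it has the solution $h=\bar h$, $Y=\varphi e_1$, $\lambda_1=\lambda_*$.

The derivative in $(h,Y,\lambda_1)$ at this solution is block triangular. The blocks $D$ and $D-\lambda_j/a$, $j\ge2$, are invertible on antiperiodic sequences, because $-1$ is not a multiplier for them. The bordered block for $(Y^1,\lambda_1)$ is invertible because $\ip\psi{\varphi/a}=\ip\psi t\ne0$. The implicit function theorem gives a solution that is smooth in $(\theta,\lambda_4)$.

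For $\lambda_4=0$, expanding \eqref{eq:cycle} gives $h=\bar h+O(\theta^2)$, $\eta=\theta te_1+O(\theta^2)$, and
\[
 DY^j=\lambda_j\bigl(Y^j/a+\tfrac12\theta C_{11j}\sigma t^2\bigr)+O(\theta^2).
\]
We pair the equation for $j=1$ with $\psi$, and we solve the equations for $j\ge2$. This yields
\begin{equation}\label{eq:expansion}
 \lambda_1=\lambda_*-\theta\,\frac{\lambda_*C_{111}\ip\psi{t^2}}{2\ip\psi t}+O(\theta^2),\qquad
 \eta^j=\theta^2C_{11j}\,\upsilon^j+O(\theta^3)\quad(j\ge2),
\end{equation}
where the periodic sequences $\upsilon^j$ depend only on $\beta$.

\subsection{Stability of the cycle}\label{sec:multipliers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the hypothesis of Proposition~\ref{prop:criterion}. Let $H_k=\nabla^2N(c_k)$. The linearized equation is $(Du)_k=AH_ku_k$, where
\[
 H=\frac1{|h|}\begin{pmatrix}\eta^{\mathsf T}\nabla^2n(\eta)\,\eta&-\eta^{\mathsf T}\nabla^2n(\eta)\\
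 -\nabla^2n(\eta)\,\eta&\nabla^2n(\eta)\end{pmatrix}.
\]
Until the last step we take $\lambda_4=0$. By \eqref{eq:expansion},
\begin{equation}\label{eq:H}
\begin{aligned}
 H_{00}&=\theta^2t^2/a+O(\theta^3),\qquad H_{01}=-\theta t/a+O(\theta^2),\\
 H_{0j}&=-\theta^2C_{11j}(\upsilon^j+t^2)/a+O(\theta^3)&&(j\ge2),\\
 H_{ij}&=(\mathbf 1_{i=j}+\theta C_{1ij}t)/a+O(\theta^2)&&(i,j\ge1).
\end{aligned}
\end{equation}
At $\theta=0$, the linearized equation splits into $d$ scalar equations of the form \eqref{eq:hill}. Block $1$ has the multiplier $-1$. Blocks $0,2,3,4$ have the multiplier $1$, with periodic solutions $1,\varphi^-,\varphi^+,1$, respectively. All other multipliers lie in the open unit disk and remain there for small parameters.

\emph{Step 1: the multiplier near $-1$.}
This multiplier is simple. By \eqref{eq:amplitude}, \eqref{eq:expansion} and \eqref{eq:H}, it equals
\[
 -1-\theta\kappa_*\bigl(\lambda_1'(0)\ip\psi t+\lambda_*C_{111}\ip\psi{t^2}\bigr)+O(\theta^2)
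 =-1-\tfrac12\theta\kappa_*\lambda_*C_{111}\ip\psi{t^2}+O(\theta^2).
\]
By Lemma~\ref{lem:anti} and \eqref{eq:frame}, it lies in $(-1,0)$ for small $\theta>0$.

\emph{Step 2: reduction of the multipliers near $1$.}
Write the three-step map as $T=T_0+\theta T_1+\theta^2T_2+O(\theta^3)$. Its spectral subspace for the four multipliers near $1$ depends smoothly on the parameters. Use the unperturbed amplitudes $X_0,X_2,X_3,X_4$ as coordinates on this subspace, and let $I+J$ be the matrix of $T$ in these coordinates.

Let $V$ have the four unperturbed eigenvectors as columns, and let $\Lambda$ have the amplitude functionals as rows. Put $S=(I-T_0)^{-1}(I-V\Lambda)$, with the inverse taken on $\ker\Lambda$. The invariance equation shows that the coordinate basis of the subspace is $V+\theta ST_1V+O(\theta^2)$. Hence
\begin{equation}\label{eq:J}
 J=\theta\Lambda T_1V+\theta^2\Lambda(T_2+T_1ST_1)V+O(\theta^3).
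\end{equation}
The matrix $S$ and the unperturbed one-step maps are block diagonal. The $\theta^2$ coefficient of $J_{ij}$ therefore consists of a term linear in the $\theta^2$ coefficient of $(AH)_{ij}$, and terms bilinear in the $\theta$ coefficients of $(AH)_{il}$ and $(AH)_{lj}$.

By \eqref{eq:H}, block $0$ is coupled at order $\theta$ only to block $1$. It follows that row $0$ and column $0$ of $J$ are $O(\theta^2)$, and that
\begin{equation}\label{eq:weak}
 J_{0j}=\theta^2\pi_jC_{11j}+O(\theta^3),\qquad J_{j0}=\theta^2\pi_j'C_{11j}+O(\theta^3)\qquad(j=2,3).
\end{equation}
Here the constants $\pi_j,\pi_j'$ depend only on $\beta$.

The solution starting from the basis vector of index $0$ has component $1+O(\theta^2)$ in block $0$. Its component in block $1$ is $\theta\xi+O(\theta^2)$, with $\xi$ from Lemma~\ref{lem:per}(iv), and its other components are $O(\theta^2)$. Applying \eqref{eq:amplitude} to block $0$ gives
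\begin{equation}\label{eq:g}
 J_{00}=-g\theta^2+O(\theta^3),\qquad g:=\frac{\lambda_0}{1-\beta}\ip t{(t-\xi)/a}>0.
\end{equation}

Next consider blocks $2$ and $3$. By \eqref{eq:amplitude} and \eqref{eq:skew}, the $\theta$ coefficients of $J_{23}$ and $J_{32}$ are $\gamma$ and $-\gamma$, where $\gamma:=\gamma_0C_{123}>0$. The $\theta$ coefficients of $J_{22}$ and $J_{33}$ are affine in $\delta_2$ and $\delta_3$, with nonzero slopes $\kappa_-$ and $\kappa_+$. Choose $\delta_2,\delta_3$ so that
\begin{equation}\label{eq:fold}
 \begin{pmatrix}J_{22}&J_{23}\\J_{32}&J_{33}\end{pmatrix}
 =\theta\gamma\begin{pmatrix}-2&1\\-1&\frac12\end{pmatrix}+O(\theta^2).
\end{equation}
The numerical matrix has eigenvalues $0$ and $-\frac32$. Its right and left null vectors, normalized to have product one, are $(1,2)^{\mathsf T}$ and $-\frac13(1,-2)$.

Finally, $J_{j4}=\theta G_j+O(\theta^2)$ for $j=2,3$, where
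\[
 G_2=\kappa_-\lambda_-C_{124}\ip{\psi^-}{t/a},\qquad G_3=\kappa_+\lambda_+C_{134}\ip{\psi^+}{t/a}.
\]
Put also $G_2'=C_{124}\ip t{p^-}$ and $G_3'=C_{134}\ip t{p^+}$. Lemma~\ref{lem:per} gives $G_2G_2'>0$. If $\varepsilon$ is small in terms of $\beta$, then \eqref{eq:frame} implies $2|G_3|<|G_2|$ and $2|G_3'|<|G_2'|$. Consequently,
\begin{equation}\label{eq:sign}
 GG'<0,\qquad\text{where } G:=-\tfrac13(G_2-2G_3),\quad G':=G_2'+2G_3'.
\end{equation}

\emph{Step 3: stability of blocks $0$, $2$ and $3$.}
Since $\lambda_4=0$, row $4$ of $J$ vanishes. Let $J^\circ$ be the principal submatrix with indices $0,2,3$. Replace $X_2,X_3$ by coordinates $X_{\mathrm n},X_{\mathrm s}$ along $(1,2)^{\mathsf T}$ and along the stable eigenvector in \eqref{eq:fold}. In the coordinates $(X_0,X_{\mathrm n},X_{\mathrm s})$,
\begin{equation}\label{eq:Jcirc}
 J^\circ=\theta\operatorname{diag}(0,0,-\tfrac32\gamma)+\theta^2\begin{pmatrix}K&*\\ *&*\end{pmatrix}+O(\theta^3),
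 \qquad K=\begin{pmatrix}-g&K_{12}\\K_{21}&K_{22}\end{pmatrix}.
\end{equation}
By \eqref{eq:frame} and \eqref{eq:weak}, $|K_{12}|$ and $|K_{21}|$ are at most $\varepsilon$ times a constant depending only on $\beta$. We now fix $\varepsilon$ so that \eqref{eq:sign} holds and $|K_{12}K_{21}|<g^2$.

The parameter $\tau$ enters $K$ only by adding $\frac43\kappa_+\tau$ to $K_{22}$. We can therefore choose it so that
\begin{equation}\label{eq:det}
 0<\det K<\frac{g\,|GG'|}{a_0^{-1}+a_1^{-1}+a_2^{-1}}.
\end{equation}
Then $\operatorname{tr}K=-(g^2+K_{12}K_{21}+\det K)/g<0$, so both eigenvalues $\varkappa_1,\varkappa_2$ of $K$ have negative real parts. By \eqref{eq:Jcirc}, the eigenvalues of $I+J^\circ$ are $1-\frac32\gamma\theta+o(\theta)$ and $1+\varkappa_i\theta^2+o(\theta^2)$. For small $\theta>0$, they lie in the open unit disk.

\emph{Step 4: the response in block $4$.}
The remaining multiplier equals $1$ and is now simple. Its eigenvector has coordinates $(X,1)$, where $J^\circ X$ is the negative of the first three entries of column $4$. Substitute $(X_0,X_{\mathrm n})=\theta^{-1}\widetilde X$ and divide these three equations by $\theta$. By \eqref{eq:Jcirc}, the system converges to an invertible block triangular system whose first two equations are $K\widetilde X=-(0,G)^{\mathsf T}$. Therefore
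\[
 X_0=O(\theta^{-1}),\qquad X_{\mathrm n}=\frac{gG}{\theta\det K}+O(1),\qquad X_{\mathrm s}=O(1).
\]

For a solution $u$ starting in the spectral subspace, put $R(u):=\sum_{k=0}^2(H_ku_k)_4$. Since $\lambda_4=0$, the difference of consecutive values in block $4$ is a left eigenvector of $T$ with eigenvalue $\beta^3$. It vanishes on the spectral subspace, so the component of $u$ in block $4$ is constant and equal to $X_4$. By \eqref{eq:H}, the values of $R$ on the basis vectors of indices $0,2,3,4$ are
\[
 O(\theta^2),\qquad\theta G_2'+O(\theta^2),\qquad\theta G_3'+O(\theta^2),\qquad\sum_{k=0}^2a_k^{-1}+O(\theta).
\]
Its value on the eigenvector $(X,1)$ is thus
\[
 \mathfrak m=\sum_{k=0}^2a_k^{-1}+\frac{gGG'}{\det K}+O(\theta).
\]
By \eqref{eq:sign} and \eqref{eq:det}, $\mathfrak m<0$ for small $\theta>0$. This is the reversed response described in the introduction. Fix such a $\theta$, small enough for Steps 1 and 3.

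\emph{Step 5: negative curvature.}
Now let $\lambda_4$ vary. By \eqref{eq:amplitude}, three steps change $X_4$ by exactly $-\lambda_4R(u)/(1-\beta)$. Apply this identity to the eigenvector with $X_4=1$, which depends smoothly on $\lambda_4$. Its multiplier is
\[
 1-\frac{\mathfrak m}{1-\beta}\lambda_4+O(\lambda_4^2).
\]
For small $\lambda_4<0$, this number lies in $(0,1)$. The other multipliers remain in the open unit disk by continuity. All eigenvalues of $A$ other than $\lambda_4$ are positive, so Proposition~\ref{prop:criterion} applies.
\end{proof}

\begin{remark}\label{rem:flow}
The steepest descent flow avoids the saddle of a quadratic in every norm. Let $q(x)=\frac12\ip x{Ax}$, and let $e$ be an eigenvector of $A$ with negative eigenvalue. For two solutions $x,x'$ of $\dot x\in-\partial N(Ax)$, monotonicity of $\partial N$ gives $\frac{\mathrm d}{\mathrm dt}q(x-x')\le0$. If both converge to zero, then $q(x(0)-x'(0))\ge0$. The initial points of such solutions therefore lie in a Lipschitz graph over $e^\perp$, which has measure zero.
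\end{remark}

\section{Convergence to Local Minimizers}\label{sec:positive}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By Sard's theorem applied to $\nabla f$, almost every tilt has only nondegenerate critical points. Fix such a tilt and call it $f$. Its critical points are isolated, and hence countable.

We first show that bounded iterates converge. On a bounded trajectory, the error $\epsilon_k=m_k-\nabla f(x_k)$ satisfies $|\epsilon_k|\le\beta|\epsilon_{k-1}|+O(\alpha_{k-1})$. Since $\alpha_{k-1}/\alpha_k\to1$, this gives $\epsilon_k=O(\alpha_k)$. Using $\ip{m_k}{s_k}=N(m_k)$ and $\|\nu_k\|\le r$, we obtain
\begin{equation}\label{eq:descent}
 f(x_{k+1})\le f(x_k)-(1-r)\alpha_kN(\nabla f(x_k))+O(\alpha_k^2).
\end{equation}
A closed ball containing the trajectory has finitely many critical points. Outside any neighborhood of them, every late step decreases $f$ by a fixed multiple of $\alpha_k$. Thus $f(x_k)$ cannot cross a noncritical level upward at late times, and so it converges. Since $\sum_k\alpha_k=\infty$, some critical point is an accumulation point. Each late crossing of a fixed small annulus around this point decreases $f$ by a fixed amount. There are only finitely many such crossings, so the iterates converge to it.

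We next show that the rescaled iterates are bounded. Translate so that the limit is $0$ and $f(0)=0$. By nondegeneracy and \eqref{eq:descent}, there are $L,R,\kappa>0$ such that $|f(x)|\le L|x|^2$ near zero and, for large $k$,
\begin{equation}\label{eq:outside}
 |x_k|\ge R\alpha_k\quad\Longrightarrow\quad f(x_{k+1})\le f(x_k)-\kappa\alpha_k|x_k|.
\end{equation}
It follows that $f(x_k)\ge-LR^2\alpha_k^2$ for large $k$. Otherwise \eqref{eq:outside} and the monotonicity of $\alpha_k$ would keep $f(x_k)$ negative and decreasing forever. Also, $|x_k|<R\alpha_k$ infinitely often. Otherwise $f(x_k)$ would eventually be positive, and $\sqrt{f(x_k)}$ would drop by at least $\kappa\alpha_k/(2\sqrt L)$ at every step.

Suppose that $|x_k|<R\alpha_k$ and that the next $n$ iterates satisfy the premise of \eqref{eq:outside}. Then
\[
 -LR^2\alpha_k^2\le f(x_{k+n+1})\le O(\alpha_k^2)-\kappa R\sum_{j=1}^n\alpha_{k+j}^2,
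\]
with an implied constant independent of $n$. For a large fixed $n$, this is impossible at late times, because the stepsize ratios tend to one. Excursions therefore have bounded length. Hence $z_k:=x_k/\alpha_k$ and $c_k:=m_k/\alpha_k$ are bounded.

It remains to exclude convergence to a fixed nonminimizing critical point, which we place at $0$. In case (ii), a linear change of variables makes the norm equal to $|\cdot|$. Put $A=(1-\beta)\nabla^2f(0)$, and choose $e$ with $Ae=-\lambda e$, $\lambda>0$ and $0<\|e\|<r$. Define
\[
 q(z):=\tfrac12\ip z{Az},\qquad E(z):=q(z)-\tfrac12N(Az).
\]
The function $E$ is analogous to the energies used for symmetric threshold networks \citep{GO80}. Choose a sign $\iota_k\in\{\pm1\}$, measurably in terms of the past, as follows. In case (i), let it minimize $E(z_k-s_k+\iota_ke)$. In case (ii), let it satisfy $\iota_k\ip{z_k-s_k}e\ge0$.

By symmetry of the noise, the vectors $\iota_k\nu_k$ are again i.i.d.\ uniform. Almost surely, there are times $k_j\to\infty$ such that $\iota_{k_j+i}\nu_{k_j+i}\to e$ for every $i\ge0$. Suppose that $x_k\to0$ on such a sample path. A diagonal subsequence of the shifted trajectories converges to a bounded solution of
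\begin{equation}\label{eq:limit}
 z_{i+1}=z_i-s_i+\iota_ie,\qquad s_i\in\partial N(c_i),\qquad c_{i+1}=\beta c_i+Az_{i+1},
\end{equation}
whose signs obey the same rule. We show that no such solution exists.

In case (i), $c_i=Az_i$ for $i\ge1$. For $s\in\partial N(Az)$, we have
\[
 q(z-s)-q(z)=-\tfrac12\ip{Az+A(z-s)}s\le-\tfrac12N(Az)+\tfrac12N(A(z-s)).
\]
That is, $E(z-s)\le E(z)$. Convexity of $N$ also gives $\min_\pm E(y\pm e)\le E(y)+q(e)$ for every $y$. Hence $E(z_{i+1})\le E(z_i)+q(e)$ for $i\ge1$. Since $q(e)<0$, the solution is unbounded.

In case (ii), put $u_i=\ip{z_i}e/|e|^2$ and $v_i=-\ip{c_i}e/(\lambda|e|^2)$. Then
\[
 v_{i+1}=\beta v_i+u_{i+1},\qquad u_{i+1}=u_i+w_i+\iota_i,\qquad\iota_i(u_i+w_i)\ge0,
\]
where $w_i=-\ip{s_i}e/|e|^2$. In particular, $|u_i|\ge1$ for $i\ge1$. If $v_i\ne0$, then $s_i=c_i/|c_i|$, so $w_i$ has the sign of $v_i$. Once $u_iv_i>0$, this inequality persists and $|u_i|$ grows by at least one at each step, which contradicts boundedness. If $v_i=0$, then $u_{i+1}v_{i+1}>0$, with the same result. Thus $u_iv_i<0$ for all $i\ge1$. But then
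\[
 \beta|v_{i-1}|=|v_i-u_i|\ge|v_i|+1\qquad(i\ge1),
\]
which is impossible. A union over the countably many critical points completes the proof.
\end{proof}

\section{Closing remarks}

The trapping of \citet{Li26} and \citet{LH26} does not require a nonsmooth objective. A normalized step remains comparable to the stepsize near a critical point, so cycles of the rescaled iteration matter even for polynomials with nondegenerate saddles. For $d\ge5$ and $\beta\in[\frac23,1)$, a single smooth, positively curved point of the dual sphere with nonzero Fubini--Pick form is enough to produce such a cycle. Among norms with smooth dual, a proof of the guarantee (G) must therefore use the inner product itself. Smoothness or uniform convexity of the norm cannot replace it.

The construction is qualitative. The negative eigenvalue, the basin and the tolerated noise may all be very small, and our perturbations act on the step rather than on the gradient. The characterization remains open for $0<\beta<\frac23$ and for $2\le d\le4$. Condition (P) also fails for the $\ell_\infty$ and spectral norms, for which this paper treats only $\beta=0$.

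\end{document}
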